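# On Fading Alignment for Private Federated Learning in Wireless Systems with Multiple Base Stations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask how many users Rayleigh fading excludes from a differentially private federated learning system with $S$ interfering base stations and $R$ resource blocks. We show that, in the interference-limited regime, the assignment of blocks can cancel the fading. Our scheduler solves one bipartite matching in each cell. For any user positions and any fixed margin, it loses only $O((\ln R)^{S-1})$ users on average from a schedule that is feasible without fading. For fully loaded networks of Wyner type, we prove a sharp threshold, which equals the threshold without fading. At the threshold, the best cell-by-cell scheduler loses a fraction $R^{-\min\{1/2,\,2/S\}}$ of the users, up to logarithmic factors. In large planar networks of this type with path loss exponent $\alpha>2$, the optimal fade margin is $\Theta((\ln R)^{1-\alpha/2})$ dB. Our scheduler attains both rates.

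## I. Introduction

Federated Learning (FL) over a cellular network can use only the data of users whose uplinks support the required rate. Chen et al. [2] related this restriction to the convergence of learning. Tavangaran et al. [1] extended the analysis to several interfering base stations and to gradients protected by Differential Privacy (DP). In their model, the Rayleigh fading is known, fixed during learning, and equal on all resource blocks. They assign the blocks one cell at a time and show by simulation that this improves on a random assignment.

This model raises a basic question. *If a set of users could be served without fading, how many of them does the fading exclude, and how well can a cell-by-cell scheduler do?* A user cannot wait for a better channel or move to a better block, and serving only the strongest users wastes data. The remaining freedom is the choice of who shares a block with whom.

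The best common signal-to-interference ratio on a given block is determined by a Perron eigenvalue [3]. If only the fading statistics are known, every fixed margin leaves a positive outage probability [4]. The closest results to our question are [5] and [6], which compare link scheduling with and without fading on one channel. Applied block by block, they retain a constant fraction of the users.

Other works use different sources of diversity. The scaling laws in [7] select one user out of many in each cell, and the matchings in [8], [9] use gains that vary across blocks. Sum-rate assignment is studied in [10] for an idealized large network and in [11] for user pairs in one cell.

To our knowledge, the loss that remains after co-channel users are grouped optimally has not been determined. Our starting point is that, if all users on a block have proportional fading vectors, then each base station sees its signal and its interference scaled by the same factor. We introduce a scheduler, AlignSched (Algorithm 1), that exploits this without any cell knowing the decisions of the others.

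We first show that it reduces the loss from a constant fraction of the users to a polylogarithmic number, for arbitrary positions (Theorem 1). We then find the threshold under full load and the critical exponent of cell-by-cell scheduling (Theorem 2). Finally, we determine the order of the fade margin in large networks over all schedulers, including centralized ones (Theorem 3).

Several ingredients are borrowed. Random weights that imitate the fading law appear in opportunistic beamforming [12], and matching of channel states appears in ergodic interference alignment [13]. Our feasibility test is uplink–downlink duality [14], and interference prices for individual subbands are used in [15]. Bounding a matching by a discrepancy is classical [16]. Our converse is a quantitative form of the convexity behind Kingman's theorem [17].

*Notation:* Bold letters denote vectors and matrices, and vector inequalities hold entrywise. We write $[R]=\{1,\dots,R\}$, $x^+=\max\{x,0\}$, and $\varrho(\cdot)$ for the spectral radius. The function $H(p)=p\ln(e/p)$ is increasing on $[0,1]$. Positive constants $c,C$ may change from line to line. Throughout, $R,S\ge2$.

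## II. System Model

### A. Learning and Privacy Model

We use the model of [1]. Base station $t\in[S]$ serves a set $\mathcal U_t$ of users. User $i$ holds $K_i$ samples, clips its gradients to norm $L$, and adds Gaussian noise with standard deviation $\sigma_i$. Over $T$ rounds, its leakage in zero-concentrated DP is $2T(L/(K_i\sigma_i))^2$.

Let $a_i\in\{0,1\}$ indicate whether user $i$ is scheduled, and let $K_{\rm a}=\sum_i a_iK_i$. The objective to be minimized in [1] combines the unscheduled data and the total leakage:

$$\sum_i K_i(1-a_i)+\gamma\sum_i\frac{a_i}{(K_i\sigma_i)^2}.\tag{1}$$

The noise must satisfy $K_i\sigma_i\ge N_{\min}a_i$ and $\sum_i a_iK_i\sigma_i^2\le V_{\max}K_{\rm a}$.

### B. Uplink Model

The gain from user $i\in\mathcal U_t$ to base station $s$ is

$$h_{s,i}=\bar h_{s,i}X_{s,i},\qquad 0<\bar h_{s,i}\le\bar h_{t,i}.\tag{2}$$

The mean gains $\bar h_{s,i}$ are deterministic, and the inequality expresses association with the nearest base station. The $X_{s,i}$ are independent unit exponential variables. The network *without fading* has all $X_{s,i}=1$.

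A schedule gives each user at most one block and uses each block at most once per cell. Consider a block used by the cells $t\in\mathcal A$, with users $i_t$ and powers $p_t>0$. The rate constraint of [1] is

$$p_th_{t,i_t}\ge\beta\Big(\sum_{s\in\mathcal A\setminus\{t\}}p_sh_{t,i_s}+BN_0\Big),\qquad t\in\mathcal A,\tag{3}$$

where $\beta=2^{R_{\min}/B}-1$. Here $R_{\min}$ is the required rate, $B$ is the block bandwidth, and $N_0>0$ is the noise density.

A schedule is *feasible at $\beta$* if (3) can be met on every block. We leave the powers unbounded until Section IV. All lower bounds on the loss remain valid under a power limit.

**Lemma 1.** *Let $\mathbf F$ have zero diagonal and off-diagonal entries $F_{st}=h_{s,i_t}/h_{t,i_t}$ for $s,t\in\mathcal A$. Then (3) is solvable if and only if $\beta\varrho(\mathbf F)<1$. This holds if and only if there are prices $\lambda_s>0$ with*

$$\beta\sum_{s\in\mathcal A\setminus\{t\}}\lambda_sh_{s,i_t}<\lambda_th_{t,i_t},\qquad t\in\mathcal A.\tag{4}$$

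*Proof.* For the received powers $\mathbf x$, (3) reads $\mathbf x\ge\beta\mathbf F\mathbf x+\beta BN_0\mathbf 1$. A nonnegative matrix $\mathbf M$ admits $\mathbf x>0$ with $\mathbf M\mathbf x<\mathbf x$ exactly when $\varrho(\mathbf M)<1$. Apply this to $\beta\mathbf F$ and to its transpose, as in [3], [14]. ∎

Once the prices are fixed, each inequality in (4) involves only one user. The cells can therefore work separately.

**Algorithm 1: Fading alignment scheduler (AlignSched)**

*Input:* a target $\beta$, at most $R$ candidate users per cell, and nominal prices $v_{s,n}>0$, all chosen without knowledge of the fading.

1. From a shared seed, draw independent unit exponential variables $\zeta_{s,n}$ for $s\in[S]$ and $n\in[R]$. Set $\lambda_{s,n}=v_{s,n}/\zeta_{s,n}$.
2. In each cell $t$, call candidate $i$ *compatible* with block $n$ if
$$\beta\sum_{s\ne t}\lambda_{s,n}h_{s,i}<\lambda_{t,n}h_{t,i}.\tag{5}$$
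3. In each cell, schedule a maximum matching of compatible pairs.
4. Obtain the powers by solving (3) with equality.

By Lemma 1, the output is always feasible. In Steps 2 and 3, a cell needs only the gains from its own users to the base stations.

## III. Scheduling Analysis

### A. Arbitrary User Positions

The first result allows any number of users per cell. Expectations are over the fading and the seed.

**Theorem 1.** *Let $0<\beta<\beta'$. Take any mean gains satisfying (2) and any schedule that is feasible at $\beta'$ without fading. Let its users be the candidates. Then there are explicit nominal prices for which AlignSched at target $\beta$ leaves at most*
$$C(\ln R)^{S-1}$$
*candidates unscheduled in expectation. The constant $C$ depends only on $S,\beta,\beta'$.*

*Proof.* See the Appendix. ∎

The reference schedule may contain as many as $SR$ users. Thus an arbitrarily small fixed margin suffices to keep almost all of them.

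### B. Threshold under Full Load

For the converse results, we use a model of Wyner type [18], in which relative path losses depend only on the pair of cells.

**Assumption 1.** Each cell has exactly $R$ users, and $\bar h_{s,i}/\bar h_{t,i}=g_{st}$ for all $i\in\mathcal U_t$ and $s\ne t$.

Let $\mathbf G=(g_{st})$, with zero diagonal, and put $\beta_0=1/\varrho(\mathbf G)$. Without fading, all users can be served exactly when $\beta<\beta_0$. In this setting, AlignSched takes all users as candidates and uses the left Perron vector $\mathbf v$ of $\mathbf G$ as the nominal prices of every block.

Any scheduler can be described as choosing a bijection between users and blocks in each cell, and then switching users off to obtain a feasible schedule. Its *loss* $\eta$ is the expected fraction of users switched off.

**Definition 1.** A scheduler is *sequential* if the bijection of cell $t$ depends only on a random seed and on the fading of users in cells $1,\dots,t$. Switching off and power control may use all information.

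AlignSched is sequential.

**Theorem 2.** *Let Assumption 1 hold. The following bounds hold with constants depending only on $\mathbf G$ and $\beta$.*

*(a) If $\beta<\beta_0$, AlignSched has $\eta\le C(\ln R)^{S-1}/R$.*

*(b) If $\beta>\beta_0$, every scheduler has $\eta\ge c$.*

*(c) If $\beta=\beta_0$, AlignSched has*
$$\eta\le C\begin{cases}R^{-1/2},&S\le3,\\ R^{-1/2}\ln R,&S=4,\\ R^{-2/S},&S\ge5.\end{cases}$$

*(d) If $\beta=\beta_0$, every sequential scheduler has $\eta\ge cR^{-\min\{1/2,\,2/S\}}/\ln R$. Every scheduler has $\eta\ge cR^{-\theta_S}/\ln R$, where*
$$\theta_S=\min\Big\{\frac12,\ \frac{2(S-1)}{(S-1)^2+1}\Big\}.$$

*Proof.* See the Appendix. ∎

Fading therefore neither lowers nor raises the threshold. By comparison, an assignment that ignores the fading, such as the random scheduler of [1], has $\eta\ge c$ for every $\beta>0$. Indeed, each of its blocks satisfies $\beta^2F_{12}F_{21}\ge1$ with a fixed positive probability.

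At the threshold, AlignSched has the best exponent among sequential schedulers for every $S$, and among all schedulers for $S\le4$. For $S\ge5$, we do not determine the centralized exponent. With seven cells, it lies between $2/7$ and $12/37$.

### C. Large Networks

The exponents above deteriorate as $S$ grows. We now use the decay of interference with distance to obtain bounds that are uniform in $S$.

**Assumption 2.** The matrix $\mathbf G$ is symmetric and has equal column sums. For some $\alpha>2$ and $c_1,c_2>0$, the $k$th largest entry of each column of $\beta_0\mathbf G$ lies in $[c_1k^{-\alpha/2},c_2k^{-\alpha/2}]$ for all $k\in[S-1]$.

An example is an $\ell\times\ell$ hexagonal lattice with wraparound and $g_{st}$ proportional to $\operatorname{dist}(s,t)^{-\alpha}$. There, $c_1$ and $c_2$ do not depend on $\ell$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\beta=\beta_0e^{-\epsilon}$ with $\epsilon\ge0$. There are constants $c,C,R_0$, depending only on $\alpha,c_1,c_2$, such that the following holds for $R\ge R_0$.*

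*(a) If $\epsilon\ge C(\ln R)^{1-\alpha/2}$, AlignSched has $\eta\le R^{-c}$ for every $S$.*

*(b) If $S\ge\log_2R+17$, every scheduler satisfies*
$$\epsilon+H(\eta)\ge c(\ln R)^{1-\alpha/2}.$$

*Proof.* See the Appendix. ∎

Consider a large network and any tolerated loss between $R^{-c}$ and $(\ln R)^{-\alpha/2}$. The least possible fade margin $\epsilon$ is then $\Theta((\ln R)^{1-\alpha/2})$, and centralized scheduling can gain only a constant factor. For the exponent $\alpha=3$ used in [1], the margin is of order $1/\sqrt{\ln R}$.

## IV. Learning over Fading Channels with Limited Power

Take any solution of the problem in [1] for the network without fading at target $\beta'$. Apply Theorem 1 to its schedule and keep the values $\sigma_i$. Under fading and at target $\beta$, the expected objective (1) increases by at most
$$C(\ln R)^{S-1}\max_iK_i.$$
The scheduler never reads the training samples, so no user's leakage increases. If the scheduled data falls from $K_{\rm a}$ to $K'_{\rm a}>0$, the aggregate noise constraint holds with $V_{\max}K_{\rm a}/K'_{\rm a}$ in place of $V_{\max}$.

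It remains to restore the power limit $P_{\max}$. Let $h_{\min}$ be the smallest mean direct gain of a candidate, and let $v_{\min},v_{\max}$ be the extreme nominal prices.

**Proposition 1.** *Run AlignSched at a target $\beta_1>\beta$, and suppose that*
$$\Gamma=\Big(1-\frac{\beta}{\beta_1}\Big)\frac{v_{\min}}{v_{\max}}\frac{P_{\max}h_{\min}}{\beta BN_0}\ge e^2.$$
*After removing at most $2SR\,\Gamma^{-1/2}\ln^2\Gamma$ further users in expectation, (3) can be met at target $\beta$ with all powers at most $P_{\max}$.*

*Proof.* Put $\tau=\Gamma^{-1/2}$. Remove user $i\in\mathcal U_t$ from block $n$ if $X_{t,i}<\tau$ or $\zeta_{t,n}\notin[\tau,\ln(1/\tau)]$. This removes at most $3\tau SR$ users in expectation.

On each block, solve (3) with equality for the remaining users. Multiplying by $\lambda_{t,n}$, summing, and using (5) at $\beta_1$ gives
$$\Big(1-\frac\beta{\beta_1}\Big)\sum_{t\in\mathcal A}\lambda_{t,n}h_{t,i_t}p_t\le\beta BN_0\sum_{t\in\mathcal A}\lambda_{t,n}.$$
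Hence
$$\sum_{t\in\mathcal A}\frac{p_t}{P_{\max}}\le\tau\ln(1/\tau)\sum_{t\in[S]}\frac{\mathbb 1\{\zeta_{t,n}\ge\tau\}}{\zeta_{t,n}}.$$
A unit exponential variable $\zeta$ satisfies
$$\mathbb E\big[\mathbb 1\{\zeta\ge\tau\}/\zeta\big]\le\ln(e/\tau),\qquad 0<\tau\le1.\tag{6}$$
Thus at most $SR\tau\ln(1/\tau)\ln(e/\tau)$ users exceed $P_{\max}$ in expectation. Removing them preserves (3) for the others. Adding the two losses proves the claim. ∎

## V. Conclusion

We have shown that block assignment can cancel static, frequency-flat Rayleigh fading in an interference-limited uplink, without increasing any user's privacy leakage. For fully loaded networks of Wyner type, we have determined the threshold, the critical exponent of sequential scheduling, and the order of the fade margin in large networks.

The guarantees concern large $R$ and high signal-to-noise ratio. They do not predict the performance at the values $R=5$ and $R=8$ simulated in [1]. The centralized critical exponent for $S\ge5$ remains open.

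## Appendix

We use Hall's theorem in the following form. A maximum matching leaves $\max_{\mathcal N}(|\mathcal N|-|\partial\mathcal N|)$ blocks unmatched, where $\partial\mathcal N$ is the set of users adjacent to the set $\mathcal N$ of blocks.

The logarithm of a unit exponential variable has the log-concave density $f(z)=e^{z-e^z}\le e^{-|z|}$. The difference of two independent such logarithms exceeds $x$ with probability $1/(1+e^x)\le e^{-x}$. We write $d=S-1$.

### Proof of Theorem 1

Let $\mu$ be the law of $(\ln(X_s/X_0))_{s\in[d]}$ for independent unit exponential variables $X_0,\dots,X_d$.

**Lemma 2.** *Let $\epsilon>0$ and $r\le R$. Let $\mathbf x_1,\dots,\mathbf x_r,\mathbf y_1,\dots,\mathbf y_r$ be independent with law $\mu$. Join $i$ to $n$ if $\mathbf x_i\le\mathbf y_n+\epsilon\mathbf 1$. A maximum matching has expected size at least $r-C(\ln R)^d$, where $C$ depends only on $d$ and $\epsilon$.*

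*Proof.* In expectation, at most $2d$ of the $\mathbf y_n$ lie outside $[-\ln R,\ln R]^d$. We leave these unmatched.

Put $\delta=\epsilon/2$. Given a set $\mathcal N$ of the remaining indices, round its points up to the grid $\delta\mathbb Z^d$. Let $\mathcal D$ be the set of points lying entrywise below some rounded point, and let $\mathcal D'=\mathcal D+\delta\mathbf 1$. Every $\mathbf y_n$ with $n\in\mathcal N$ lies in $\mathcal D$, and every $\mathbf x_i\in\mathcal D'$ is adjacent to $\mathcal N$. Therefore
$$|\mathcal N|-|\partial\mathcal N|\le\sum_{j=1}^rY_j(\mathcal D),\qquad Y_j(\mathcal D)=\mathbb 1\{\mathbf y_j\in\mathcal D\}-\mathbb 1\{\mathbf x_j\in\mathcal D'\}.$$
The possible sets $\mathcal D$ form a deterministic family of size at most $2^M$, where $M=(2\ln R/\delta+2)^d$.

Fix a nonempty $\mathcal D$, and put $p=\mu(\mathcal D)$ and $p'=\mu(\mathcal D')$. The law $\mu$ is a linear image of a log-concave law and is thus log-concave. By [19], it satisfies a Poincaré inequality $\operatorname{Var}_\mu\varphi\le C_\mu\mathbb E_\mu\|\nabla\varphi\|^2$ for Lipschitz functions $\varphi$.

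The function $\varphi=\min\{1,\operatorname{dist}(\cdot,\mathcal D)/\delta\}$ is zero on $\mathcal D$ and one outside $\mathcal D'$. Hence
$$p(1-p')\le C_\mu\delta^{-2}(p'-p).$$
Now $\Pr(Y_j=1)=p(1-p')$ and $\Pr(Y_j=-1)=p(1-p')+p'-p$. Define $\vartheta>0$ by $e^\vartheta=1+\delta^2/C_\mu$. Then $\Pr(Y_j=-1)\ge e^\vartheta\Pr(Y_j=1)$, which implies $\mathbb Ee^{\vartheta Y_j}\le1$. By Jensen's inequality and independence,
$$\mathbb E\max_{\mathcal D}\sum_jY_j(\mathcal D)\le\frac1\vartheta\ln\sum_{\mathcal D}\mathbb Ee^{\vartheta\sum_jY_j(\mathcal D)}\le\frac{M\ln2}{\vartheta}.$$
Hall's theorem completes the proof. ∎

We now choose the prices. Put $\epsilon=\frac13\ln(\beta'/\beta)$. For each block $n$, define an $S\times S$ matrix $\mathbf G_n$ with zero diagonal as follows. If the reference schedule places $i\in\mathcal U_t$ on $n$, column $t$ has off-diagonal entries $\bar h_{s,i}/\bar h_{t,i}$. Otherwise, column $t$ is zero.

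The spectral radius of $\mathbf G_n$ equals that of its submatrix on the active cells. By Lemma 1, $\mathbf G_n$ lies in the compact set of matrices with entries in $[0,1]$ and spectral radius at most $1/\beta'$. Consequently, the entries of
$$\mathbf u_n^\top=\mathbf 1^\top(\mathbf I-\beta e^{2\epsilon}\mathbf G_n)^{-1}$$
lie between $1$ and a constant depending only on $S,\beta,\beta'$.

Obtain $\mathbf v_n$ by rounding each entry up to an integer power of $e^\epsilon$. Only boundedly many vectors $\mathbf v_n$ can occur, and
$$\beta e^\epsilon\mathbf v_n^\top\mathbf G_n\le\beta e^{2\epsilon}\mathbf u_n^\top\mathbf G_n<\mathbf u_n^\top\le\mathbf v_n^\top.$$

Fix a cell $t$ and one such vector $\mathbf v$. Consider the blocks with prices $\mathbf v$ that this cell uses in the reference schedule, together with its users on them. Each of these users satisfies $\beta e^\epsilon\sum_{s\ne t}v_s\bar h_{s,i}<v_t\bar h_{t,i}$. It is therefore compatible with any of these blocks for which
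$$\frac{X_{s,i}}{X_{t,i}}\le e^\epsilon\frac{\zeta_{s,n}}{\zeta_{t,n}}\qquad\text{for all }s\ne t.\tag{7}$$
After taking logarithms, Lemma 2 applies. Summing over the cells and price vectors proves the theorem. ∎

### Proof of Theorem 2

Let $Q_{st}=\beta_0v_sg_{st}/v_t$. The columns of $\mathbf Q$ sum to one.

*Part (a).* Choose $\epsilon>0$ with $\beta e^\epsilon<\beta_0$. Then (7) implies compatibility, and Lemma 2 applies in each cell.

*Part (c).* Fix a cell $t$, and write $\mathbf X_i=(X_{s,i})_s$ and $\boldsymbol\zeta_n=(\zeta_{s,n})_s$. Compatibility means $\ell_n(\mathbf X_i)>0$, where
$$\ell_n(\mathbf x)=\frac{x_t}{\zeta_{t,n}}-\sum_{s\ne t}Q_{st}\frac{x_s}{\zeta_{s,n}}.$$
We have $\ell_n(\boldsymbol\zeta_n)=0$. Almost surely, $\ell_n(\mathbf X_i)\ne0$ for all $i$ and $n$.

For a set $\mathcal N$ of blocks, consider the convex cone $\mathcal K=\{\mathbf x:\ell_n(\mathbf x)<0\text{ for all }n\in\mathcal N\}$. It contains no $\boldsymbol\zeta_n$ with $n\in\mathcal N$, and every user outside it belongs to $\partial\mathcal N$. Thus
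$$|\mathcal N|-|\partial\mathcal N|\le\#\{n:\boldsymbol\zeta_n\notin\mathcal K\}-\#\{i:\mathbf X_i\notin\mathcal K\}.$$

Dividing each vector by the sum of its entries preserves membership in cones and gives the uniform law $P$ on the $d$-dimensional simplex. Let $P_R$ be the empirical law of $R$ samples from $P$. Hall's theorem yields
$$\eta\le2\,\mathbb E\sup_{\mathcal K\text{ convex}}|P_R(\mathcal K)-P(\mathcal K)|.$$

Let $J(\delta)$ be the logarithm of the $L_1(P)$ bracketing number of the convex sets. Bronshtein's bound [20], [21, Lemma 3] gives $J(\delta)\le C\delta^{-(d-1)/2}$ for $d\ge2$. By [21, Lemma 1], whenever $J(\delta_0)\le\delta_0R/3$, the expected supremum is at most
$$C\delta_0+\frac C{\sqrt R}\int_{\delta_0}^1\sqrt{J(\delta)/\delta}\,\mathrm d\delta.$$
For $S\ge3$, the integrand is $O(\delta^{-S/4})$, and $\delta_0=CR^{-2/S}$ gives the three stated rates. For $S=2$, the convex sets are intervals, which also satisfy the entropy bound used for $S=3$.

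*Two inequalities for the converse.* Write $\beta=\beta_0e^{-\epsilon}$, where $\epsilon$ may have either sign. Let $\boldsymbol\pi$ be the probability vector with $\mathbf Q\boldsymbol\pi=\boldsymbol\pi$, and put $w_{st}=Q_{st}\pi_t$. Both marginals of $(w_{st})$ equal $\boldsymbol\pi$.

Consider any scheduler. Let $i_t$ be the user that cell $t$ assigns to block $n$, whether it is switched on or off. Suppressing $n$ in $Z_{st}$, put
$$Z_{st}=\ln X_{s,i_t},\qquad\Lambda_n=\sum_{s,t}w_{st}(Z_{st}-Z_{tt}).$$
Each user is assigned exactly once, so $\sum_n\Lambda_n$ does not depend on the scheduler. It is a sum of $R$ independent, identically distributed, centered variables with positive finite variance.

Let $\mathcal O$ be any random set of triples $(n,s,t)$ with $R^{-1}\mathbb E\sum_{\mathcal O}w_{st}\le p\le1$. Indexing the terms by users and integrating their tails gives
$$\frac1R\,\mathbb E\sum_{\mathcal O}w_{st}(Z_{st}-Z_{tt})^+\le\int_0^\infty\min\{p,e^{-x}\}\,\mathrm dx=H(p).\tag{8}$$

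Next, let $\mathcal A$ be the set of active cells on block $n$. Write the prices from Lemma 1 as $v_se^{y_s}$, and set $y_s=0$ outside $\mathcal A$. Define
$$W_{st}=Z_{st}-Z_{tt}+y_s-y_t-\epsilon,\qquad\omega_n=1-\sum_{s,t\in\mathcal A}w_{st}.$$
Condition (4) says that $\sum_{s\in\mathcal A}Q_{st}e^{W_{st}}<1$ for $t\in\mathcal A$. Multiply by $\pi_t$ and sum. If $\mathcal A=[S]$, or if $(w_{st})$ is symmetric, then $\sum_{s,t\in\mathcal A}w_{st}(y_s-y_t)=0$. In either case, with $\psi(x)=e^x-1-x\ge0$, we obtain
$$\sum_{s,t\in\mathcal A}w_{st}\psi(W_{st})\le\omega_n+\epsilon(1-\omega_n)-\sum_{s,t\in\mathcal A}w_{st}(Z_{st}-Z_{tt}).\tag{9}$$

Call a block *full* if $\mathcal A=[S]$. By (9), full blocks have $\Lambda_n\le\epsilon$. Let $b$ be the expected fraction of blocks that are not full, so that $\eta\ge b/S$.

*Part (b).* Here $\epsilon<0$. Applying (8) to the blocks that are not full gives
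$$0=\frac1R\,\mathbb E\sum_n\Lambda_n\le\epsilon(1-b)+H(b).$$
Hence $b\ge c$.

*Part (d).* Let $\epsilon=0$ and $u=H(b)$. Since full blocks have $\Lambda_n\le0$, inequality (8) and the central limit theorem give
$$u\ge\frac1R\,\mathbb E\Big(\sum_n\Lambda_n\Big)^+\ge cR^{-1/2}.\tag{10}$$

We may assume that $b\le1/4$. Since $\mathbb E\sum_n\Lambda_n=0$, inequality (8) also gives $R^{-1}\mathbb E\sum_{n\text{ full}}|\Lambda_n|\le u$. By Markov's inequality, at least $R/2$ blocks in expectation are full and have $|\Lambda_n|\le4u$. On these blocks, (9) forces $|W_{st}|\le C\sqrt u$ for all $s,t$, because $u\le1$, $W_{tt}=0$, and $w_{st}>0$ for $s\ne t$.

Associate with user $i_t$ the vector $\mathbf z_t=(Z_{st}-Z_{St})_{s\in[d]}$. For each fixed user, this vector has a density bounded by one. Since $z_t(s)=W_{st}-W_{St}-y_s+y_S$, the blocks just found satisfy
$$\max_t\|\mathbf z_t-\mathbf z_1\|_\infty\le C\sqrt u,\qquad|\Lambda_n|\le4u.\tag{11}$$
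Moreover, $\Lambda_n$ is a linear function of $\mathbf z_1,\dots,\mathbf z_S$, in which $\mathbf z_S$ has the nonzero coefficient vector $(w_{sS})_{s\in[d]}$.

Given the other vectors, (11) thus confines $\mathbf z_S$ to the intersection of a cube of side $C\sqrt u$ and a slab of width $Cu$. This set has volume at most $Cu^{(d+1)/2}=Cu^{S/2}$.

For a sequential scheduler, the first $S-1$ vectors on each block are independent of the fading in cell $S$. A union bound over the users of that cell gives $1/2\le CRu^{S/2}$. Hence $u\ge cR^{-2/S}$.

For an arbitrary scheduler, we count all $R^S$ choices of one user per cell. Each satisfies (11) with probability at most $Cu^{d(d-1)/2}u^{(d+1)/2}$. Hence $R/2\le CR^Su^{(d^2+1)/2}$, that is, $u\ge cR^{-2d/(d^2+1)}$.

Finally, $H(b)\ge cR^{-\theta}$ implies $b\ge c'R^{-\theta}/\ln R$. Together with (10), this proves both claims. ∎

### Proof of Theorem 3

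Put $\nu=\alpha/2>1$. Under Assumption 2, we have $\mathbf v=\mathbf 1$, $\mathbf Q=\beta_0\mathbf G$, and $w_{st}=Q_{st}/S$.

*Part (a).* It suffices to exhibit a large compatible matching in one cell. Number its own base station $0$ and the others in decreasing order of their entries $q_k\le c_2k^{-\nu}$ in its column of $\mathbf Q$. For a user and a block, put $\xi_k=X_k/\zeta_k$. They are compatible if $\sum_{k\ge1}q_k\xi_k<e^\epsilon\xi_0$.

Fix an integer $m\ge1$, and partition each coordinate $k\le S-1$ into bins.

- For $k\le m$, put $\delta_k=(\max\{k,1\}/m)^\nu$. The bins are $[e^{j\delta_k},e^{(j+1)\delta_k})$ for $j\in\mathbb Z$.
- For $k>m$, put $\tau_k=(m/k)^\nu$. The bins are $[\tau_k,\infty)$ and $[\tau_ke^{-j-1},\tau_ke^{-j})$ for $j\ge0$.

The *type* of a vector is its list of bins. Within each type, pair as many users and blocks as possible, in index order.

We first count the unpaired users. Let $\kappa=(1+1/\nu)/2$, so that $1/2<\kappa<1$ and $\nu\kappa>1$. A type of probability $p$ has independent binomial numbers of users and blocks. In expectation, it leaves at most $\min\{Rp,\sqrt{Rp}\}\le(Rp)^\kappa$ users unpaired.

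The sum of $p^\kappa$ over all types factors over the coordinates. Since $f(z)\le e^{-|z|}$, a coordinate $k\le m$ contributes at most
$$\frac{2\delta_k^\kappa}{1-e^{-\kappa\delta_k}}\le\frac C{\delta_k}.$$
A coordinate $k>m$ contributes at most $1+C\tau_k^\kappa$. Furthermore,
$$\prod_{k\le m}\delta_k^{-1}\le m^\nu(m^m/m!)^\nu\le e^{2\nu m},\qquad\sum_{k>m}\tau_k^\kappa\le Cm.$$
The expected unpaired fraction is therefore at most $R^{\kappa-1}e^{C_1m}$ for a constant $C_1$.

We next count the incompatible pairs. The pairing depends only on the types, and a type of probability $p$ has at most $Rp$ pairs in expectation. It thus suffices to bound the probability of incompatibility when a type is drawn from its law and $\mathbf X,\boldsymbol\zeta$ are drawn independently given that type. In this experiment, the $\xi_k$ are independent.

For the near coordinates, $\xi_0\ge e^{-m^{-\nu}}$ and
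$$\sum_{1\le k\le m}q_k\xi_k\le\sum_{1\le k\le m}q_k(1+2\delta_k)\le1+2c_2m^{1-\nu}.$$
For $k>m$, put $V_k=\tau_k\xi_k\mathbb 1\{\zeta_k\ge\tau_k\}$. Since $\xi_k\le e$ when $\zeta_k<\tau_k$,
$$q_k\xi_k\le c_2m^{-\nu}(e\tau_k+V_k).$$
Given $\zeta_k\ge\tau_k$, the variable $X_k-\tau_k$ is unit exponential and independent of $\zeta_k$. The conditional mean of $e^{X_k/2}$ is then at most $4$. Convexity, the bound $\tau_k/\zeta_k\le1$, and (6) yield
$$\mathbb Ee^{V_k/2}\le1+3\,\mathbb E\Big[\frac{\tau_k}{\zeta_k}\mathbb 1\{\zeta_k\ge\tau_k\}\Big]\le1+3H(\tau_k).$$
In addition,
$$\sum_{k>m}\tau_k\le\sum_{k>m}H(\tau_k)\le m\int_1^\infty x^{-\nu}(1+\nu\ln x)\,\mathrm dx\le Cm.$$
By the Chernoff bound, $\sum_{k>m}V_k\le Cm$ with probability at least $1-e^{-m}$. On this event, $\sum_{k\ge1}q_k\xi_k\le1+Cm^{1-\nu}$.

For a suitable constant $C_2$, the condition $\epsilon\ge C_2m^{1-\nu}$ therefore implies
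$$\eta\le e^{-m}+R^{\kappa-1}e^{C_1m}.$$
Choosing $m=\lfloor(1-\kappa)\ln R/(2C_1)\rfloor$ proves (a).

*Part (b).* Put $m=\lceil\log_2R\rceil+15\le S-1$ and $\delta=1/128$. Let $\mathcal E$ be the set of positions of the $m$ largest entries in each column of $\mathbf Q$, so that $|\mathcal E|=mS$.

We claim that the following event has probability at least $1/2$. For every choice of one user $i_t$ per cell and all $\mathbf y,\mathbf u\in\mathbb R^S$, at least half of the pairs $(s,t)\in\mathcal E$ satisfy
$$|\ln X_{s,i_t}+y_s-u_t|>\delta.\tag{12}$$

To prove this, reduce $y_s$ and $u_t$ modulo one and round them to the nearest multiples of $\delta$. There are $2^{14S}$ possible outcomes. If (12) fails for a pair, then $\ln X_{s,i_t}$ modulo one lies in an arc of length $4\delta$ determined by the rounded values. Since $f$ is unimodal, the density modulo one is at most $1+\max f<2$. The arc thus has probability at most $1/16$.

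For fixed users and rounded values, these events are independent. At least half of them occur with probability at most $2^{mS}16^{-mS/2}=2^{-mS}$. The total failure probability is at most $(R\,2^{14-m})^S\le1/2$, which proves the claim.

On this event, apply (12) to each block, with its vector $\mathbf y$ and with $u_t=Z_{tt}+y_t+\epsilon$. At least $mS/2$ pairs in $\mathcal E$ have $|W_{st}|>\delta$, and each has weight $w_{st}\ge c_1m^{-\nu}/S$. Pairs that involve an inactive cell have total weight $\omega_n$. The left side of (9) is therefore at least
$$\psi(-\delta)\big(c_1m^{1-\nu}/2-\omega_n\big).$$

We have $R^{-1}\mathbb E\sum_n\omega_n\le2\eta$, and we may assume that $\eta\le1/2$. Average (9) over the blocks and take expectations. Using $\mathbb E\sum_n\Lambda_n=0$ and applying (8) to the pairs that involve an inactive cell, we obtain
$$\psi(-\delta)\big(c_1m^{1-\nu}/4-2\eta\big)\le2\eta+\epsilon+H(2\eta).$$
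Since $\eta\le H(\eta)$, $H(2\eta)\le2H(\eta)$, and $m\le C\ln R$, part (b) follows. ∎
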